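# THE REGION OF FAST CONVERGENCE OF A MODIFIED POWELL–ZANGWILL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

He Limin proved that his modification of Powell–Zangwill's method, with exact line searches, converges quadratically every $n$ iterations on uniformly convex functions whose Hessian has a Lipschitz number $L$ at the minimum point. This paper studies how close to the minimum the method must start. We fix $n$ and measure lengths by the Hessian at the minimum. Let $\lambda$ be the least eigenvalue of the Gram matrix of the unit fixed search directions, and let $\rho\le 1/4$ be $L$ times the initial distance.

For $n\ge3$, the best constant in He's estimate has exact order $L\lambda^{-(n-2)}$ as $\lambda\to0$. For $n\ge7$, the number of iterations needed to halve the error in function value, in the worst case over functions and initial data, lies between $c\lambda^{-1}(\lambda^{3/2}\rho)^{1/r}$ and $C(1+\lambda^{-1}\rho^{2/n})$, where $r=\lfloor (n+1)/4\rfloor$. Thus fast convergence is guaranteed only within a radius $\lambda^{\Theta(n)}$.

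## § 1. Introduction

The methods of Powell [1] and Zangwill [2] build conjugate directions from line searches alone. Toint and Callier [3, 4] obtained $n$-iteration superlinear convergence for a class of such methods, under hypotheses on the generated points. He [5] removed the need for such hypotheses by searching along $n$ fixed independent directions in every iteration. For the resulting PZM method he proved
$$\|x^{k+n}-x^*\|\le c_4\|x^k-x^*\|^2. \tag{1.1}$$
His proof compares the function with its quadratic approximation, as Cohen [6] had done for conjugate gradient methods.

Inequality (1.1) promises progress only within distance $1/c_4$ of $x^*$. Normalize the Hessian at $x^*$ to the identity, and let $\Delta^2$ and $\lambda$ be the determinant and least eigenvalue of the Gram matrix of the unit fixed directions. The constant in [5] has order $L\Delta^{-2n}$, which ranges from $L\lambda^{-n}$ to $L\lambda^{-n(n-1)}$. Newton's method, in contrast, needs only that $\rho=L\|x^0-x^*\|$ be small. We show that a power of $\lambda$ proportional to $n$ is unavoidable for PZM method. The results below assume $\rho\le1/4$, and their constants depend on $n$.

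First, the constant in (1.1) can be lowered to $CL\lambda^{-(n-2)}$. For $n\ge3$ this order is attained, even when the initial variable directions are the fixed directions themselves.

Second, a bounded number of extra iterations does not repair the loss. For $n\ge7$ and suitably chosen initial directions, halving the error can take
$$c\lambda^{-1}(\lambda^{3/2}\rho)^{1/r},\qquad r=\lfloor (n+1)/4\rfloor,$$
iterations, on a $C^\infty$ function whose Hessian is everywhere within $\rho$ of the identity. For example, when $n=99$, a perturbation of size $\lambda^{11}$ turns a problem solved in 99 iterations into one needing at least $c\lambda^{-1/2}$. For $\rho=\lambda^a$ with $a$ fixed and $n$ large, the exponent approaches that of the bound $O(1/\lambda)$ given by the fixed directions alone.

Third, $C(1+\lambda^{-1}\rho^{2/n})$ iterations always suffice. So for $\rho=\lambda^a$ and $n\ge7$, the worst-case count stays bounded as $\lambda\to0$ if $a\ge n/2$, and is unbounded if $0<a<r-3/2$. We do not close this gap of about a factor two.

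We know of no earlier lower bound for the constant or the radius of this method. The closest result in spirit is that of Musco, Musco and Sidford [7]. They show that Greenbaum's analysis [8] of the conjugate gradient method cannot guarantee fewer than order $\kappa^{1/5}$ iterations at condition number $\kappa$ unless the precision is very high. As they point out, their bound concerns approximating polynomials and not actual runs. Ours concerns actual runs in exact arithmetic.

Sections 2 and 3 describe the method and give two general estimates. Section 4 contains the constructions, and Section 5 the theorems.

## § 2. PZM Method and Its Normalization

The data are a point $x^0$, linearly independent fixed directions $e_1,\dots,e_n$, and arbitrary nonzero variable directions $p_1^1,\dots,p_n^1$. Every line search is exact and starts from the point found last. Iteration $k$ is as follows.

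Step 1. From $x^{k-1}$ search along $p_n^k$, obtaining $y_k$.

Step 2. Search along $e_1,\dots,e_n$.

Step 3. Search along $p_1^k,\dots,p_n^k$, obtaining $x^k$.

Step 4. Put $p_i^{k+1}=p_{i+1}^k$ for $i<n$, and $p_n^{k+1}=x^k-y_k$.

The method is affine invariant [5, Lemma 2], so the hypotheses of [5] may be normalized as follows.

**Assumption 1.** *$f\in C^2(R^n)$ has a bounded, uniformly positive definite Hessian. Its minimum point is $x^*$, and $\|\nabla^2f(x)-I\|\le L\|x-x^*\|$ for all $x$.*

**Assumption 2.** *The $e_i$ are unit vectors, and $\sum_i\langle e_i,x\rangle^2\ge\lambda\|x\|^2$ for all $x$, where $0<\lambda\le1$.*

If the fixed directions were the coordinate axes before normalization, and the Hessian at $x^*$ had condition number $\kappa$, then one may take $\lambda=1/\kappa$. Conversely, taking the $e_i$ as axes gives a Hessian at $x^*$ of condition number at most $n/\lambda$. Thus $1/\lambda$ may be read as a condition number.

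Write $F=f-f(x^*)$.

**Definition 1.** *$N(\lambda,\rho)$ is the supremum of $\min\{k:F(x^k)\le F(x^0)/2\}$ over all runs satisfying Assumptions 1, 2 with $x^0\ne x^*$ and $L\|x^0-x^*\|\le\rho$.*

The positive constants $c,C$, and those implied by $O$, $\lesssim$, $\asymp$ and the word "small", depend only on $n$. The orthogonal projector onto a subspace $U$ is denoted by $P_U$.

## § 3. Estimates for General Runs

In this section Assumptions 1, 2 hold, $L\|x^0-x^*\|\le\rho\le1/4$, and $\theta=2\rho$.

On the ball of radius $2\|x^0-x^*\|$ about $x^*$ we have $\|\nabla^2f-I\|\le\theta\le1/2$. On its boundary $F\ge\|x^0-x^*\|^2>F(x^0)$, so the ball contains the whole run. In this ball
$$F(x)\asymp\|x-x^*\|^2\asymp\|\nabla f(x)\|^2,$$
and a line search from $a$ to $b$ satisfies
$$\|a-b\|^2\le4\,(F(a)-F(b)). \tag{3.1}$$

Put $F_k=F(y_k)$, $u_k=p_n^k/\|p_n^k\|$ and $E_{jk}=\langle u_j,u_k\rangle$. As long as $y_k\ne x^*$, there are $s_k,\ell_{k+1}>0$ with
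$$x^k-y_k=s_ku_{k+1},\qquad y_{k+1}-y_k=\ell_{k+1}u_{k+1}.$$
Let $a_{ik}u_i$ be the displacement along $u_i$ in Step 3 of iteration $k$.

**Lemma 1.** *We have $\lambda F_k\lesssim F_k-F(x^k)\lesssim s_k\ell_{k+1}$.*

*Proof.* The gradient at the point found along $e_i$ is orthogonal to $e_i$. By (3.1), this gives $\langle\nabla f(y_k),e_i\rangle^2\lesssim F_k-F(x^k)$. Summing over $i$ proves the first inequality.

By convexity, $F_k-F(x^k)\le s_k|\langle\nabla f(y_k),u_{k+1}\rangle|$. The second inequality follows because $\nabla f(y_{k+1})\perp u_{k+1}$. ∎

The next lemma is a quantitative form of Powell's parallel subspace property [1].

**Lemma 2.** *For $1\le j\le k\le j+n-1$,*
$$\Big|s_kE_{j,k+1}+\sum_{j<i\le k}(\ell_i-a_{ik})E_{ji}\Big|\le\theta\Big(s_k+\sum_{j<i\le k}|\ell_i-a_{ik}|\Big). \tag{3.2}$$
*In particular, $|E_{j,j+1}|\le\theta$.*

*Proof.* Let $t$ be the point found along $u_j$ in Step 3 of iteration $k$. Both $\nabla f(t)$ and $\nabla f(y_j)$ are orthogonal to $u_j$. Hence $|\langle t-y_j,u_j\rangle|\le\theta\|t-y_j\|$. Now substitute
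$$t-y_j=s_ku_{k+1}+\sum_{j<i\le k}(\ell_i-a_{ik})u_i.\qquad∎$$

## § 4. Runs with a Moving Centre

As is usual in counterexamples to convergence (see, e.g., [9]), we first construct a run and then fit a function to it. Our fixed directions are nearly parallel, as in the hard example of Sun and Ye [10] for cyclic coordinate descent.

Let $v_1,\dots,v_n$ be the standard basis and $W=v_n^\perp$. For small $\delta>0$ put
$$e_i=\frac{v_n+\delta v_i}{\sqrt{1+\delta^2}}\quad(i<n),\qquad e_n=v_n. \tag{4.1}$$
Since $\delta v_i=\sqrt{1+\delta^2}\,e_i-e_n$, Assumption 2 holds with $\lambda=c\delta^2$. The choice $x=v_1$ shows that this order is exact.

Put $Q_i=I-e_ie_i^T$, $T=Q_n\cdots Q_1$, and $T_k=Q_n\cdots Q_kT$ for $k<n$. The operators $T,T_k$ map $R^n$ into $W$. Also $T_kv_n=O(\delta)$, because $Q_1v_n=O(\delta)$.

**Lemma 3.** *On $W$ we have $T=I-\delta^2B+O(\delta^4)$ and $T_k=I-\delta^2B_k+O(\delta^4)$. The matrices $B,B_k$ are independent of $\delta$, are lower bidiagonal with nonzero subdiagonal entries, and have positive definite symmetric parts.*

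*Proof.* For $i<n$, the operator $Q_i$ changes only the coordinates $(x_i,x_n)$, replacing them by $(1+\delta^2)^{-1}(x_i-\delta x_n)(1,-\delta)$. Hence $Q_n\cdots Q_k=I-\delta^2G_k+O(\delta^4)$ on $W$, where
$$(G_kx)_i=\begin{cases}0,&i<k,\\ x_k,&i=k,\\ x_i-x_{i-1},&k<i<n.\end{cases}$$
Thus $B=G_1$ and $B_k=G_1+G_k$. Finally,
$$2\langle x,G_kx\rangle=x_k^2+\sum_{k<i<n}(x_i-x_{i-1})^2+x_{n-1}^2.\qquad∎$$

A *model run* is a run of the method on $\frac12\|x-o\|^2$ in which the *centre* $o$ may be moved between iterations. A search along a unit vector $u$ applies $I-uu^T$ to $x-o$.

A *phase* with parameters $(h,\varepsilon)$, where $\|h\|=1$, consists of at most $n$ consecutive iterations of a model run, renumbered $k=1,2,\dots$. The centre is moved by $-\varepsilon h$ between iterations 1 and 2 and is otherwise fixed. Using the centre of iteration $k$, put
$$g_k=y_k-o,\qquad \eta_k=\langle h,g_k\rangle,\qquad q_k=x^k-y_k,$$
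$$d_k=\pm q_k/\|q_k\|,\qquad D_k=\operatorname{span}(d_1,\dots,d_{k-1}).$$
Iteration $k$ ends with searches along $d_1,\dots,d_{k-1}$. Let $R_k$ be the displacement from $y_k$ made before these searches.

**Lemma 4.** *Suppose that in a phase $\eta_1=0$, and that $g_k\ne0$ and $\langle h,R_k\rangle=-\eta_k$ for every $k$.*

(i) *The $d_k$ are orthonormal, $g_k\perp D_k$, and $q_k=(I-P_{D_k})R_k$. Moreover $g_2=g_1+\alpha_1q_1+\varepsilon h$, and $g_{k+1}=g_k+\alpha_kq_k$ for $k\ge2$, where*
$$\alpha_k=-\frac{\langle g_k,q_k\rangle}{\|q_k\|^2}=\frac12+\frac{\Gamma_k}{2\|q_k\|^2},\qquad \Gamma_k=\|g_k\|^2-\|g_k+q_k\|^2. \tag{4.2}$$

(ii) *We have $\eta_2=\varepsilon$, $\langle h,d_1\rangle=0$, and $|\langle h,d_j\rangle|=|\eta_{j+1}-\eta_j|/\|g_{j+1}-g_j\|$ for $j\ge2$. If $k\ge2$ and $|\eta_2|\le\dots\le|\eta_k|$, then*
$$|\eta_{k+1}+(\alpha_k-1)\eta_k|\le2\alpha_k|\eta_k|\sum_{2\le j<k}\frac{\|R_k\|}{\|g_{j+1}-g_j\|}. \tag{4.3}$$

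*Proof.* Since $q_1=R_1\perp h$, moving the centre does not change the point found along $d_1$. This gives the formula for $g_2$.

Inductively, the last $k-1$ searches of iteration $k$ apply $I-P_{D_k}$ to $g_k+R_k$, and $g_k\perp D_k$. So $q_k=(I-P_{D_k})R_k$. The next search minimizes on the line through $y_k$ along $q_k$, which proves (i).

Taking inner products with $h$ gives the first assertions of (ii), and also
$$\eta_{k+1}=(1-\alpha_k)\eta_k-\alpha_k\sum_{j<k}\langle h,d_j\rangle\langle d_j,R_k\rangle\qquad(k\ge2).$$
This implies (4.3). ∎

Formula (4.2) is the Gearhart–Koshy step [11], in the form used by Hegland and Rieger [12]. By (4.3), when $R_k$ is short compared with the earlier steps, a large extrapolation factor $\alpha_k$ multiplies the error $\eta_k$ by about $-\alpha_k$.

**Lemma 5.** *Consider a finite model run with successive centres $o_0,\dots,o_J$, where $J\ge1$ and $\|x^0-o_0\|=1$. Let $a_j^+$ and $a_j^-$ be the distances from $o_j$ of the first and last points found with that centre. Suppose that*
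$$\|o_j-o_{j-1}\|\le\varepsilon,\qquad a_{j-1}^--a_j^+\ge\gamma>0\quad(1\le j\le J),\qquad a_J^+\ge\tfrac12,$$
*and that $\varepsilon/\gamma^2$ is small. Then the model run is a run of PZM method on a $C^\infty$ function $f$ satisfying Assumption 1, with $x^*=o_J$ and*
$$\sup\|\nabla^2f-I\|\lesssim\varepsilon/\gamma^2,\qquad L\|x^0-x^*\|\lesssim\varepsilon/\gamma^2,\qquad \sup\|\nabla^3f\|\lesssim\varepsilon/\gamma^3.$$
*Moreover $F(x^0)=\frac12+O(\gamma)$, and $F(x)=\frac12\|x-o_j\|^2+O(\gamma)$ at each point found with centre $o_j$.*

*Proof.* Take $o_J=0$. While the centre is fixed, the distance from it does not increase. Hence $J\gamma\le1$ and $\|o_j\|\le J\varepsilon\le\gamma/4$.

The intervals $I_j=[a_j^++\gamma/4,\ a_{j-1}^--\gamma/4]$ are disjoint, lie in $[1/2,1]$, and have length at least $\gamma/2$. Choose smooth functions $\chi_j$ with values in $[0,1]$, equal to 0 to the left of $I_j$ and to 1 to its right, with $\chi_j^{(i)}=O(\gamma^{-i})$ for $i\le3$. Define
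$$f(x)=\tfrac12\|x\|^2-\sum_{j=1}^J\chi_j(\|x\|)\,\langle o_{j-1}-o_j,x\rangle .$$
Near any point at most one term of the sum is nonlinear, which gives the bounds on the derivatives. Since $f(x)=\frac12\|x\|^2$ for $\|x\|\le1/2$, the bound on $L$ follows. The estimates of $F$ follow from $J\varepsilon\le\gamma/4$.

A point $x$ found with centre $o_j$ satisfies $a_j^--\gamma/4\le\|x\|\le a_j^++\gamma/4$. There $\chi_i=0$ for $i\le j$, $\chi_i=1$ for $i>j$, and all $\chi_i'$ vanish. So $\nabla f(x)=x-o_j$, which is orthogonal to the search direction. By strict convexity, $x$ is the exact minimizer of $f$ on its line. ∎

We now describe a state of the method that can be reproduced after each phase. In it the stored directions span $W$, but one direction is represented almost four times. A phase discards the oldest copy and amplifies a tiny error until the method generates a new copy.

Let $n\ge7$ and $r=\lfloor(n+1)/4\rfloor$. Let $\sigma,\tau>0$ be small, and put
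$$\delta=\sigma\tau,\qquad \omega=(\sigma+\tau)^{1/2}.$$
A *block* is an orthonormal sequence $b_1,\dots,b_m$ in $W$ with $m\ge r$. Its *axis* is the unit vector along $b_m+\tau(b_1+\dots+b_{m-1})$.

**Definition 2.** *A configuration consists of a unit vector $g\in W$ and four blocks of total length $n+1$ with the following properties. Let $U_i$ and $h_i$ be the span and axis of block $i$, and put $V_i=U_i\cap h_i^\perp$ and $\xi_i=\langle h_i,g\rangle/\delta$. Then*

(a) *$V_i\perp U_j$ for $i<j$, and $g\perp V_1+V_2+V_3+U_4$;*

(b) *$\|h_{i+1}-h_i\|\le\omega$ for $i=1,2,3$;*

(c) *$|\xi_3|=1$, $|\xi_2|\le\omega$ and $|\xi_1-\xi_3|\le2\omega$.*

*A model run is in this configuration at iteration $k$ if $y_k-o$ is a positive multiple of $g$ and, up to nonzero factors, $p_1^k,\dots,p_n^k$ are the vectors of the four blocks in order, with the very first omitted.*

**Lemma 6.** *Suppose that a model run is in a configuration, with $g_1=g$, and let $m$ be the length of the first block. There is an $\varepsilon$ with $|\varepsilon|\lesssim\delta\tau^{2m-4}$ such that, after a phase of $m$ iterations with parameters $(h_4,\varepsilon)$, the run is again in a configuration. Moreover,*
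$$\|g_1+q_1\|-\|g_2\|\gtrsim\sigma^2,\qquad \|g_{m+1}\|\ge1-C\sigma^2. \tag{4.4}$$

*Proof.* Write $h=h_4$ and $\Lambda=2\langle g,Bg\rangle+2$, so that $\Lambda\asymp1$.

(i) *Exact relations.* By (a) and a count of dimensions, we have the orthogonal decomposition
$$W=\operatorname{span}(g)\oplus\operatorname{span}(h)\oplus V_1\oplus V_2\oplus V_3\oplus V_4 .$$
Let $b_1,\dots,b_m$ be the first block. The part of it still stored in iteration $k$ spans $U_1^k=\operatorname{span}(b_{k+1},\dots,b_m)$. In particular $U_1^m=\{0\}$.

For $0\le k<m$ let $z_k$ be the unit vector along $b_m+\tau\sum_{k<j<m}b_j$. Then $z_0=h_1$, and for $1\le k<m$,
$$z_{k-1}=z_k\cos\phi_k+b_k\sin\phi_k,\qquad \phi_k=\tau+O(\tau^3).$$
Put $w_k=b_k\cos\phi_k-z_k\sin\phi_k$. By downward induction, $z_k,w_{k+1},\dots,w_{m-1}$ is an orthonormal basis of $U_1^k$. Thus $w_1,\dots,w_{m-1}$ is an orthonormal basis of $V_1$, and
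$$z_k=z_{k-1}\cos\phi_k-w_k\sin\phi_k=h_1-\tau(w_1+\dots+w_k)+O(\tau^2). \tag{4.5}$$

Let $Y_k=\operatorname{span}(g,h,w_1,\dots,w_k)$ for $k<m$, and $Y_m=Y_{m-1}$. We have
$$g_k+R_k=(I-P_{U_4})(I-P_{U_3})(I-P_{U_2})(I-P_{U_1^k})\,Tg_k. \tag{4.6}$$
By (a), this vector of $W$ is orthogonal to $w_{k+1},\dots,w_{m-1}$, to $V_2$ and $V_3$, and to $U_4$. So it lies in $Y_k\cap h^\perp$. Hence Lemma 4 applies, and by induction $R_k,q_k,g_{k+1}\in Y_k$.

Every $h_i$ is orthogonal to $V_1$. Therefore, for $x\in Y_m$,
$$\langle h_i,x\rangle=\delta\xi_i\langle g,x\rangle+\langle h_i,h\rangle\langle h,x\rangle,\qquad \langle h_i,h\rangle=1-O(\omega^2). \tag{4.7}$$

(ii) *One sweep.* Put $\mu_k=\langle z_k,g_k\rangle/\delta$ for $k<m$, and $\mu_m=0$. Suppose that $g_k=g+O(\sigma)$, $\mu_k=O(1)$ and $\eta_k=O(\delta)$.

Set $\psi_0=0$, $\psi_1=\mu_k$, and $\psi_i=\langle h_i,g_k\rangle/\delta$ for $i=2,3,4$. By (4.7),
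$$\psi_i=\xi_i+\eta_k/\delta+O(\omega)\qquad(i=2,3,4). \tag{4.8}$$
Let $\nu_0=Tg_k-g_k=O(\delta^2)$, and let $\nu_1,\dots,\nu_4$ be the displacements made by the four projections in (4.6). Since $g_k\in Y_{k-1}$, its projection on $U_1^k$ is $\delta\mu_kz_k$ (zero for $k=m$). Its projection on $U_i$ is $\delta\psi_ih_i$ for $i\ge2$. Each $z_k$ and $h_i$ is within $O(\omega)$ of $h$, so successively
$$\nu_0+\dots+\nu_i=-\delta(\psi_ih+O(\omega)),\qquad \|\nu_i\|=\delta(|\psi_i-\psi_{i-1}|+O(\omega)). \tag{4.9}$$

We next compute the components of $R_k=\nu_0+\dots+\nu_4\in Y_k$. Its component along $h$ is $-\eta_k$. Its component along $g$ is $O(\delta^2)$, because $\|P_{U_i}g\|=O(\delta)$. Only $\nu_0$ and $\nu_1$ contribute to its component in $V_1$. By (4.5) and $\delta^2=\sigma\tau\delta$,
$$R_k=-\eta_kh+\tau\delta\big(\mu_k(w_1+\dots+w_k)+O(\omega)\big), \tag{4.10}$$
where the term containing $\mu_k$ is absent for $k=m$. By Pythagoras' theorem, Lemma 3 and (4.9),
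$$\Gamma_k=\delta^2\Big(\Lambda-2+\sum_{i=1}^4(\psi_i-\psi_{i-1})^2+O(\omega)\Big)+\|P_{D_k}R_k\|^2. \tag{4.11}$$

(iii) *The first $m-1$ iterations.* Let $|\varepsilon|\le\omega^{-1}\delta\tau^{2m-4}$. We show by induction on $k=1,\dots,m-1$ that
$$|\mu_k|\asymp1,\qquad |\eta_k|\lesssim\omega^{-1}\delta\tau^{2(m-k)}\le\omega\tau\delta, \tag{4.12}$$
$$q_k=\tau\delta(\mu_kw_k+O(\omega)),\qquad \alpha_k\asymp\tau^{-2}, \tag{4.13}$$
$$g_{k+1}-g_k=\sigma\Big(\big(\mu_k+\tfrac{\Lambda}{2\mu_k}\big)w_k+O(\omega)\Big), \tag{4.14}$$
$$\eta_{k+1}=-\alpha_k\eta_k(1+O(\tau^2))\qquad(k\ge2). \tag{4.15}$$

For $k=1$, (4.12) holds because $\mu_1=\xi_1\cos\phi_1$ and $\eta_1=0$. Assume (4.12) for $k$ and all four statements for smaller indices. Then $g_k=g+O(\sigma)$, and $d_j=\pm w_j+O(\omega)$ for $j<k$. So (4.10) and Lemma 4 give the formula for $q_k$.

By (c), (4.8) and (4.11),
$$\Gamma_k=\delta^2(\Lambda+2\mu_k^2+O(\omega)).$$
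Now (4.2) gives $\alpha_k\asymp\tau^{-2}$ and (4.14). For $k=1$ we also use $|\varepsilon|\le\delta/\omega\le\omega\sigma$.

The steps (4.14) have length $\asymp\sigma$, while $\|R_k\|\lesssim\tau\delta=\tau^2\sigma$. The earlier cases of (4.15) show that $|\eta_2|\le\dots\le|\eta_k|$. So (4.3) gives (4.15). Together with $\eta_2=\varepsilon$, this gives the required bound on $\eta_{k+1}$.

Finally let $k+1<m$. Since $g_{k+1}\perp w_{k+1}$, (4.5) gives
$$\delta\mu_{k+1}=\cos\phi_{k+1}\big(\delta\mu_k+\langle z_k,g_{k+1}-g_k\rangle\big).$$
By (4.7), $\langle h_1,g_{k+1}-g_k\rangle=O(\omega\delta)$. Using (4.5) and (4.14), we obtain
$$\mu_{k+1}=-\frac{\Lambda}{2\mu_k}+O(\omega).$$
Hence $|\mu_{k+1}|\asymp1$. There are fewer than $n$ induction steps, so all constants depend only on $n$.

(iv) *The last iteration.* The number $\zeta=\eta_m/\delta$ depends continuously on $\varepsilon$. By (4.15) it has the sign of $(-1)^m\varepsilon$, and
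$$|\zeta|\asymp|\varepsilon|/(\delta\tau^{2m-4}).$$
It therefore takes every value in $[-c/\omega,c/\omega]$. Restrict $\varepsilon$ to a closed interval on which $\xi_3\zeta$ stays in $[\Lambda/4,\Lambda]$ and takes these two values at the ends. On this interval $|\varepsilon|\lesssim\delta\tau^{2m-4}$.

By Lemma 4(ii), $\langle h,d_j\rangle=O(\delta/\sigma)=O(\tau)$ for $j<m$. Hence (4.8), (4.10) and (4.11) give
$$q_m=-\delta\zeta(h+O(\tau)),\qquad \Gamma_m=\delta^2(\Lambda+\zeta^2+O(\omega)).$$
Consequently
$$\alpha_m=1+\frac{\Lambda}{2\zeta^2}+O(\omega),\qquad \eta_{m+1}=-\delta\Big(\frac{\Lambda}{2\zeta}+O(\omega)\Big).$$
Put $g'=g_{m+1}/\|g_{m+1}\|=g+O(\sigma)$. At the two ends of the interval, $-\xi_3\langle h,g'\rangle/\delta$ equals $2+O(\omega)$ and $\frac12+O(\omega)$. By continuity we can fix $\varepsilon$ so that, exactly,
$$\langle h,g'\rangle=-\xi_3\delta. \tag{4.16}$$

(v) *The new configuration.* Choose the sign of $d_m$ so that $d_m=h+O(\tau)$. Take the vector $g'$, the old blocks 2, 3, 4, and the block $d_1,\dots,d_m$. With the first vector omitted, these blocks list the variable directions of iteration $m+1$.

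Property (a) holds because $g'$ and the $d_k$ lie in $Y_m$, which is orthogonal to $V_2+V_3+V_4$, and because $g'\perp d_1,\dots,d_m$. The new axis is $h+O(\tau)$, and $\tau\le\omega^2$, so (b) holds. By (4.7) and (4.16), the new values of the $\xi_i$ are
$$\xi_3'=-\xi_3,\qquad \xi_2'=O(\omega^2),\qquad \xi_1'=\xi_3'+\xi_2+O(\omega^2).$$
So (c) holds when $\omega$ is small.

Finally, $\|g_1+q_1\|^2=1-O(\tau^2\sigma^2)$, whereas
$$1-\|g_2\|^2=\|\alpha_1q_1\|^2-\varepsilon^2\asymp\sigma^2.$$
For $k\ge2$ we have $\|g_k\|^2-\|g_{k+1}\|^2=\|\alpha_kq_k\|^2\lesssim\sigma^2$. This proves (4.4). ∎

## § 5. Bounds on the Convergence

**Theorem 1.** *Let $n\ge2$ and $0<\rho\le1/4$.*

(i) *Every run satisfying Assumptions 1, 2 with $L\|x^0-x^*\|\le1/4$ has*
$$\|x^n-x^*\|\le C\lambda^{-(n-2)}L\|x^0-x^*\|^2. \tag{5.1}$$

(ii) *$N(\lambda,\rho)\le C(1+\lambda^{-1}\rho^{2/n})$.*

*Proof.* We use the notation of Section 3. We may assume that the points $y_k$ considered differ from $x^*$.

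(i) Take $\theta=2L\|x^0-x^*\|$ and put $Z_{jk}=\sqrt{F_{k-1}}\,|E_{jk}|$. By (3.1), $\ell_i$ and $|a_{ik}|$ are $O(\sqrt{F_{i-1}})$ for $2\le i\le k$. By Lemma 1, $\lambda\sqrt{F_k}\lesssim s_k\lesssim\sqrt{F_k}$. So Lemma 2 gives
$$Z_{j,j+1}\le\theta\sqrt{F_1},\qquad Z_{j,k+1}\lesssim\lambda^{-1}\Big(\theta\sqrt{F_1}+\sum_{j<i\le k}Z_{ji}\Big).$$
By induction, for $1\le j<k\le n$,
$$Z_{jk}\lesssim\theta\lambda^{-(k-j-1)}\sqrt{F_1}\le Z,\qquad Z:=\theta\lambda^{-(n-2)}\sqrt{F_1}.$$

If one of these $|E_{jk}|$ exceeds $1/(2n)$, then $\sqrt{F_n}\le\sqrt{F_{k-1}}\lesssim Z$. Otherwise the Gram matrix of $u_1,\dots,u_n$ is at least $\frac12I$. Since $\nabla f(y_j)\perp u_j$,
$$\langle\nabla f(y_n),u_j\rangle=\sum_{j<i\le n}\ell_iE_{ji}+O(\theta\sqrt{F_1})=O(Z)\qquad(1\le j\le n).$$
So again $\sqrt{F_n}\lesssim Z$. As $F(x^n)\le F_n$ and $F_1\le F(x^0)$, (5.1) follows.

(ii) Take $\theta=2\rho$ and write $F_{n+1}=(1-\beta)F_1$. It suffices to prove
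$$\beta\gtrsim\min(1,\lambda\theta^{-2/n}), \tag{5.2}$$
because the same argument applies to every later group of $n$ iterations. We may assume that $\beta$ is small.

Put $S=\sqrt{\beta F_1}$. By (3.1), every search between $y_1$ and $y_{n+1}$ has length $O(S)$. By Lemma 1,
$$\lambda/\beta\lesssim s_k/S\lesssim1\qquad(1\le k\le n).$$

Define two upper triangular $n\times n$ matrices. The matrix $E$ has rows $1\le j\le n$, columns $2\le i\le n+1$, and entries $E_{ji}$ for $j<i$. The matrix $H$ has rows and columns indexed by $2,\dots,n+1$, with
$$H_{k+1,k+1}=s_k/S,\qquad H_{i,k+1}=(\ell_i-a_{ik})/S\quad(2\le i\le k).$$
All other entries are zero. By Lemma 2,
$$\|EH\|\lesssim\theta,\qquad \|H\|\lesssim1,\qquad \det H\gtrsim(\lambda/\beta)^n. \tag{5.3}$$

Let $\nu$ be the unit vector along $\nabla f(y_1)$. Since $\nabla f(y_j)\perp u_j$ and $\|y_j-y_1\|\lesssim S$, we have $|\langle\nu,u_j\rangle|\lesssim\sqrt\beta$ for $1\le j\le n+1$.

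The vectors $a\in R^{n+1}$ for which $\sum a_ju_j$ is a multiple of $\nu$ form a space of dimension at least two. On this space
$$\|a\|^2+2\sum_{j<i}a_jE_{ji}a_i=\Big\|\sum_j a_ju_j\Big\|^2\le C\beta\|a\|^2\le\tfrac14\|a\|^2 .$$
Hence $E$ has two singular values of size at least $3/8$.

On the span of the two corresponding right singular vectors of $E$, (5.3) gives $\|H^Tx\|\lesssim\theta\|x\|$. So two singular values of $H$ are $O(\theta)$ and the others are $O(1)$. Therefore
$$(\lambda/\beta)^n\lesssim\det H\lesssim\theta^2,$$
which proves (5.2). ∎

**Theorem 2.** *Let $n\ge3$. For every small $\lambda$ there is a run satisfying Assumptions 1, 2, with $f\in C^\infty$ and $p_i^1=e_i$ for all $i$, such that*
$$L\|x^0-x^*\|\le C\lambda^{n-2},\qquad \|x^n-x^*\|\ge c\|x^0-x^*\|>0.$$
*Hence the order $\lambda^{-(n-2)}$ in (5.1) is best possible.*

*Proof.* Use the directions (4.1) with $\delta^2\asymp\lambda$. Start a model run at $x^0=o_0+v_1$, so that $g_1=v_1$. Perform one phase with
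$$h=v_n,\qquad\varepsilon=K\delta^{2n-4},$$
where $K\ge1$ will be fixed later. Limits are taken as $\delta\to0$ with $K$ fixed.

In iteration $k<n$ the variable directions are $e_k,\dots,e_n,d_1,\dots,d_{k-1}$. Thus $g_k+R_k=T_kg_k\perp h$, so Lemma 4 applies. By Lemma 3,
$$R_k=-\delta^2B_kP_Wg_k-\eta_kv_n+O(\delta^4+\delta|\eta_k|). \tag{5.4}$$

Define a process in $W$, independent of $\delta$ and $K$, by $\bar g_1=v_1$ and
$$\bar D_k=\operatorname{span}(\bar q_1,\dots,\bar q_{k-1}),\qquad \bar q_k=-(I-P_{\bar D_k})B_k\bar g_k,$$
$$\bar\alpha_k=\frac{\langle\bar g_k,B_k\bar g_k\rangle}{\|\bar q_k\|^2},\qquad \bar g_{k+1}=\bar g_k+\bar\alpha_k\bar q_k .$$
Suppose that $k\le n-2$, that $\bar g_k$ and $\bar D_k$ lie in $\operatorname{span}(v_1,\dots,v_k)$, and that the $k$-th coordinate of $\bar g_k$ is nonzero. By Lemma 3, $\bar q_k$ lies in $\operatorname{span}(v_1,\dots,v_{k+1})$, its $(k+1)$-th coordinate is nonzero, and $\bar\alpha_k>0$. So the same properties hold for $k+1$. Also $\bar g_k\perp\bar D_k$ throughout. In particular $\bar g_{n-1}\ne0$.

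We claim that $g_k\to\bar g_k$ for $k\le n-1$, and that
$$\eta_k=(-1)^kK\bar\alpha_2\cdots\bar\alpha_{k-1}\,\delta^{2(n-k)}(1+o(1))\qquad(2\le k\le n-1). \tag{5.5}$$
Suppose this holds up to some $k\le n-2$. Then $\eta_k=o(\delta^2)$. By (5.4) and Lemma 4(i),
$$\delta^{-2}q_k\to\bar q_k,\qquad \delta^2\alpha_k\to\bar\alpha_k,\qquad g_{k+1}\to\bar g_{k+1}.$$
The lengths $\|g_{j+1}-g_j\|$ have positive limits, and $R_k\to0$. So (5.5) for $k+1$ follows from (4.3), or from $\eta_2=\varepsilon$ when $k=1$. This proves the claim.

In iteration $n-1$, (5.4) and (5.5) give
$$\delta^{-2}q_{n-1}\to\bar q_{n-1}\pm K\bar\alpha_2\cdots\bar\alpha_{n-2}\,v_n.$$
Thus the limit of $d_{n-1}$ is within $O(1/K)$ of $\pm v_n$, which is orthogonal to $\bar g_{n-1}$. The limits of $e_1,\dots,e_n,d_1,\dots,d_{n-2}$ are exactly orthogonal to $\bar g_{n-1}$.

All searches from $y_{n-1}$ to $x^n$ use these directions. Each applies a nonexpansive projection that moves $\bar g_{n-1}$ by $O(1/K)+o(1)$. Therefore
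$$x^n-o_1=\bar g_{n-1}+O(1/K)+o(1).$$
Fix $K$, depending only on $n$, so that $\|x^n-o_1\|\ge\frac12\|\bar g_{n-1}\|$ for small $\delta$.

Finally, $\|g_1+q_1\|\to1$ and $\|g_2\|\to\|(v_1+v_2)/2\|=2^{-1/2}$. So Lemma 5 applies with $J=1$ and $\gamma=1/4$. It gives $x^*=o_1$ and $L\|x^0-x^*\|\lesssim\varepsilon\lesssim\lambda^{n-2}$. ∎

**Theorem 3.** *Let $n\ge7$ and $r=\lfloor(n+1)/4\rfloor$. For $0<\lambda\le1$ and $0<\rho\le1/4$,*
$$N(\lambda,\rho)\ge c\,\lambda^{-1}(\lambda^{3/2}\rho)^{1/r}. \tag{5.6}$$
*The bound is realized, for suitable initial variable directions, by a $C^\infty$ function with $\|\nabla^2f-I\|\le\rho$ on all of $R^n$.*

*Proof.* Every run needs at least one iteration. By taking $c$ small, we may therefore assume that $\lambda^{-1}(\lambda^{3/2}\rho)^{1/r}$ is large. Since $r\ge2$, this forces $\lambda$ to be small.

Use the directions (4.1) with $\delta^2\asymp\lambda$. With a large constant $C_1$ to be chosen, define $\sigma$ and $\tau$ by
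$$C_1\delta^{2r-3}\sigma^{-2r}=\rho,\qquad \tau=\delta/\sigma .$$
Then $\sigma^{-2}\asymp\lambda^{-1}(\lambda^{3/2}\rho)^{1/r}$ and $\tau^{2r}=\delta^3\rho/C_1$. Hence both $\sigma$ and $\tau$ are small.

We first exhibit a configuration. Write $n+1=m_1+\dots+m_4$ with all $m_i\ge r$. Choose an orthogonal decomposition
$$W=\operatorname{span}(g)\oplus\operatorname{span}(h)\oplus V_1\oplus\dots\oplus V_4,\qquad \|g\|=\|h\|=1,\quad \dim V_i=m_i-1 .$$
Put
$$h_2=h_4=h,\qquad h_1=h_3=\delta g+\sqrt{1-\delta^2}\,h,\qquad U_i=V_i\oplus\operatorname{span}(h_i).$$
Rotate an orthonormal basis of $U_i$ so that its axis is $h_i$. Then (a), (b), (c) hold, with $(\xi_1,\xi_2,\xi_3)=(1,0,1)$.

Take the last $n$ of these $n+1$ basis vectors as the initial variable directions, and put $x^0=o_0+g$. Since $g\perp U_4$, we have $y_1=x^0$. So the run starts in a configuration.

Lemma 6 is invariant under scaling about the centre, so we can apply it repeatedly. By (4.4), we can perform $J\asymp\sigma^{-2}$ phases while the distance from the current centre stays in $[0.9,1]$. The resulting model run satisfies the hypotheses of Lemma 5 with $\gamma\asymp\sigma^2$ and $\varepsilon\asymp\delta\tau^{2r-4}$. Indeed,
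$$\varepsilon/\gamma^2\lesssim\delta^{2r-3}\sigma^{-2r}=\rho/C_1,$$
where the implied constant does not depend on $C_1$.

For $C_1$ large, Lemma 5 gives a function with $\|\nabla^2f-I\|\le\rho$ and $L\|x^0-x^*\|\le\rho$. Along its run,
$$F(x^0)=\tfrac12+O(\sigma^2),\qquad F(x^k)\ge\tfrac12(0.9)^2-O(\sigma^2)>\tfrac12F(x^0)\quad(k\le J).$$
Hence $N(\lambda,\rho)>J$, which is (5.6). ∎

**Remark 1.** The initial directions in Theorem 3 are specially chosen and linearly dependent, as [5] permits. For a fixed $f$, a finite run with nonzero directions depends continuously on its initial data. So the stagnation persists on an open set of initial data, which includes linearly independent directions. We have not proved (5.6) for the choice $p_i^1=e_i$ used in Theorem 2.

**Remark 2.** The examples do not depend on the Lipschitz condition being imposed only at $x^*$. Suppose that $L$ must bound $\|\nabla^3f\|$ everywhere. By Lemma 5, Theorem 2 is unchanged. In the proof of Theorem 3, define $\sigma$ by $C_1\delta^{2r-3}\sigma^{-2r-2}=\rho$ instead. This gives the lower bound $c\lambda^{-1}(\lambda^{5/2}\rho)^{1/(r+1)}$.
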